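# Almost fully polynomial approximation of the Multi-Period Renewal problem over a bounded horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Multi-Period Renewal equipment problem (MPR), $n$ items compete for replacement over $m$ periods and unspent budget is carried forward. For fixed $m$, the problem is known to be pseudo-polynomial in the budgets. We ask what happens when the profits are small and the budgets are not. Without carry-forward, this case is *NP*-hard with two periods and unit profits. We show that with carry-forward it can be solved in time $Q^{O(m^2\log(m\log Q))}$, where $Q$ bounds the number of items and the total integer profit. The proof bounds the number of non-dominated solutions, with an exponent that is optimal up to the factor $\log(m\log Q)$. For every fixed $m$ we deduce a $(1-\varepsilon)$-approximation that respects all budgets and runs in time $O(n\log n)+(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$. The earlier bounds known to us are at least exponential in $1/\varepsilon$. Finally, we let costs follow a price index common to all items. The algorithms extend if the index never rises, while a single rise makes the problem *NP*-hard with profits in $\{0,1\}$.

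*Keywords:* knapsack, multi-period, complexity, approximation scheme, dominance

## 1. Introduction

The *Knapsack Problem* has two classical dynamic programs, one indexed by weight and one by profit. The second is the one that matters for approximation, because profits can be rounded without affecting feasibility. It yields a fully polynomial time approximation scheme (FPTAS) [1]. Many variants keep the first program and lose the second. With two separate knapsacks, for example, deciding whether all items can be packed already contains the Partition problem.

This paper is concerned with the **Multi-Period Renewal equipment problem** (MPR) of Cao, Jouglet and Nace [2], in which each period has a budget and money left over remains available later. These authors proved that MPR is strongly *NP*-hard in general, and gave a dynamic program indexed by weight for a bounded number of periods. We ask whether carrying money forward also restores an algorithm governed by the profits.

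It does, up to a doubly logarithmic factor in the exponent. The algorithm is the ordinary one that discards dominated partial solutions, and our contribution is the proof that few of them survive. For a fixed number of periods, the cost of accuracy $\varepsilon$ then falls from exponential in $1/\varepsilon$ to $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$. We do not remove the $\log\log$ factor, so the existence of a true FPTAS is left open.

Section 2 sets up the model, and Section 3 reviews related problems and the tools we borrow. Section 4 counts the non-dominated solutions and gives the exact algorithm. Section 5 derives the approximation schemes and treats costs that vary over time.

## 2. From the budgeting rule to a counting problem

Let $N=\{1,\dots,n\}$ be the set of items. The data are non-negative integers:

- $w_i$, the *weight* (replacement cost) of item $i$;
- $p_{i,j}$, the *profit* of replacing item $i$ in period $j\in\{1,\dots,m\}$;
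- $B_1\le\dots\le B_m$, the cumulative budgets.

We add a period $K=m+1$ meaning "never replaced", with $p_{i,K}=0$, and call $1,\dots,K$ the *dates*. A *plan* is any map $\sigma:N\to\{1,\dots,K\}$. Its profit and its *loads* are

$$\pi(\sigma)=\sum_{i\in N}p_{i,\sigma(i)},\qquad W_j(\sigma)=\sum_{i:\,\sigma(i)\le j}w_i\quad(1\le j\le m).$$

MPR asks for a plan of maximum profit among the *feasible* plans, those with $W_j(\sigma)\le B_j$ for all $j$.

The *state* of a plan is the vector $(\pi;W_1,\dots,W_m)$. It is *efficient* if no plan has a different state with at least the same profit and at most the same loads. This notion does not involve the budgets. When $m=1$ there is at most one efficient state for each value of the profit, but this fails when $m=2$.

**Example.** Take two items with weights $2$ and $3$ and profit vectors $(1,0)$ and $(1,1)$. Replacing only the first, in period 1, gives the state $(1;2,2)$. Replacing only the second, in period 2, gives $(1;0,3)$. Both are efficient.

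Since weights may have many digits, the number of such trade-offs could conceivably be exponential in $n$ even for small profits. We shall bound it in terms of $m$ and

$$Q=\max\Big\{4,\ n,\ 1+\sum_{i\in N}\max_j p_{i,j}\Big\},\qquad L=\lceil\log Q\rceil .$$

Logarithms are to base 2. Running times count arithmetic operations, on numbers of length polynomial in the input length (and in $1/\varepsilon$ in Section 5).

## 3. Literature review and links with related problems

MPR has also been studied under the name *generalized incremental knapsack*. For arbitrary $m$, Faenza, Segev and Zhang [3] gave a $(\frac12-\varepsilon)$-approximation, and a scheme that is quasi-polynomial for each fixed $\varepsilon$. For the *incremental knapsack problem*, in which $p_{i,j}$ is a product of an item factor and a period factor, Della Croce, Pferschy and Scatamacchia [4] obtained time $(nm)^{O(m/\varepsilon)}$. Aouad and Segev [5] gave a polynomial time scheme for that case with arbitrary $m$. When each item is tied to a single period, an FPTAS exists [6].

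The closest work is that of Doron-Arad, Grandoni and Kulik [7] on *unsplittable flow* on a path of $m$ edges. In their version with bags, at most one task may be chosen from each bag. It contains MPR: item $i$ becomes a bag whose $j$-th task uses edges $j,\dots,m$. They give a scheme running in $2^{(m/\varepsilon^{1/\varepsilon})^{O(1)}}$ times a polynomial, and use Partition to exclude an FPTAS for $m=2$ unless $P=NP$. The same obstruction is classical for two knapsacks [8].

Without bags, [7] obtains an FPTAS for fixed $m$ by guessing the profit earned on each subpath and choosing a lightest set of tasks with that profit. This does not carry over to MPR, where the sets chosen for different periods may share items. All the bounds we know for approximation schemes covering MPR are at least exponential in $1/\varepsilon$, even when $m=2$.

Our exact algorithm is the dominance method of Nemhauser and Ullmann [9]. Its analysis uses two published theorems.

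**Sunflower lemma** (Erdős and Rado [10]). *Any family of more than $k!\,(q-1)^k$ distinct sets of size $k$ contains $q$ sets whose pairwise intersections are all equal.*

**Skew two-families theorem** (Frankl [11]). *Let $T_1,\dots,T_r$ have size at most $k$ and $Y_1,\dots,Y_r$ have size at most $k'$. If $T_u\cap Y_u=\emptyset$ for all $u$, and $T_u\cap Y_v\ne\emptyset$ for all $u<v$, then $r\le\binom{k+k'}{k}$.*

Several other ideas are borrowed. Finding disjoint sets of equal sum through sunflowers is due to Erdős and Sárközy [12]. Pigeonhole arguments on subset sums are standard in integer programming [13]. Counting a family by the sets it shatters goes back to Pajor [14] and, for more than two labels, to Natarajan [15]. Bounding a well-separated family by random sampling follows Dudley [16].

## 4. Complexity

We first show that each efficient state comes from a plan that cannot be improved by trading items between two dates. Next we show that, outside a small set of items, such a plan resists even fictitious trades that use an item many times. This strongly restricts the plans on a random sample of items, and allows us to locate all of them in about $\log\log n$ rounds.

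### 4.1. Stable plans

Call $x\in\mathbb Z^N$ *saving* if $w\cdot x<0$, or if $w\cdot x=0$, $x\neq0$ and the first nonzero coordinate of $x$ is negative. The saving vectors are the negative elements of a total order on $\mathbb Z^N$ that is compatible with addition. Hence:

- for $x\ne0$, exactly one of $x$ and $-x$ is saving;
- a nonempty sum of saving vectors is saving;
- if a sum is saving, so is at least one of its terms.

For dates $a<b$, put $g^{ab}_i=p_{i,a}-p_{i,b}$. By the definition of $Q$,

$$\sum_{i\in N}|g_i^{ab}|\le Q-1. \tag{1}$$

So, for any fixed choice of signs, the numbers $\pm g_i^{ab}$ have at most $Q$ distinct subset sums.

An *$(a,b)$-exchange of order $h$* for a plan $\sigma$ is a saving vector $x$ such that

1. $x_i>0$ only if $\sigma(i)=b$, and $x_i<0$ only if $\sigma(i)=a$;
2. $|x_i|<2^h$ for all $i$;
3. $g^{ab}\cdot x=0$.

An exchange of order 1 can be carried out: advance the items with $x_i=1$ to date $a$ and postpone those with $x_i=-1$ to date $b$. A plan is *stable* if it has no exchange of order 1.

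**Proposition 1.** *Every efficient state is the state of a stable plan.*

*Proof.* Among the plans with the given state, choose $\sigma$ so that the vector $v(\sigma)=(K-\sigma(i))_{i\in N}$ is least in the above order. Suppose it has an $(a,b)$-exchange $x$ of order 1. Carrying it out preserves the profit, adds $w\cdot x\le0$ to the loads $W_j$ with $a\le j<b$, and leaves the other loads unchanged. By efficiency the state stays the same. But $v$ changes by the saving vector $(b-a)x$, a contradiction. □

### 4.2. Exchanges of higher order

**Example.** Let $m=1$, with profits $1,2$ and weights $2,5$. The plan that replaces only the second item is stable. It has the exchange $(2,-1)$ of order 2, which would require two copies of the first item.

Thus a stable plan may have exchanges of higher order. It cannot have many disjoint ones.

**Proposition 2.** *Let $\sigma$ be stable, $a<b$ and $h\ge1$. Any family of $(a,b)$-exchanges of order $h$ for $\sigma$ with pairwise disjoint supports has fewer than $R=2^{h+1}h^2L^2$ members.*

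*Proof.* The case $h=1$ is immediate, so let $h\ge 2$ and suppose that $x^1,\dots,x^R$ is such a family. Write $g=g^{ab}$, $q=2^h-1$ and $k=hL$. Binary expansion gives

$$x^r=\sum_{e=0}^{h-1}2^e\,y^{r,e},$$

where $y_i^{r,e}$ is the $e$-th binary digit of $|x_i^r|$ multiplied by the sign of $x_i^r$.

For $J\subseteq\{1,\dots,R\}$ let $y^{J,e}=\sum_{r\in J}y^{r,e}$. Because the supports are disjoint, this vector has entries in $\{-1,0,1\}$ and satisfies condition 1. Call $(g\cdot y^{J,e})_{0\le e<h}$ the *signature* of $J$. By (1) there are at most $Q^h\le2^k$ signatures.

The number of sets $J$ of size $k$ is at least $(R/k)^k=2^k(2^hk)^k$. So at least $(2^hk)^k>k!\,(q-1)^k$ of them share a signature, and $q$ of these form a sunflower. Signatures are additive over disjoint unions. Removing the common intersection therefore leaves $q$ disjoint nonempty sets $J_u$, indexed by $u\in\mathbb Z/q\mathbb Z$, with a common signature $(\Gamma_0,\dots,\Gamma_{h-1})$. Condition 3 gives $\sum_e2^e\Gamma_e=0$.

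Choose a map $f:\mathbb Z/q\mathbb Z\to\{0,\dots,h-1\}$ that takes each value $e$ exactly $2^e$ times. For $s\in\mathbb Z/q\mathbb Z$ define

$$z^s=\sum_u y^{J_u,\,f(u+s)}.$$

The terms have disjoint supports, so $z^s$ has entries in $\{-1,0,1\}$ and satisfies condition 1. Also $g\cdot z^s=\sum_e2^e\Gamma_e=0$. Finally,

$$\sum_s z^s=\sum_u\sum_e2^e y^{J_u,e}=\sum_u\sum_{r\in J_u}x^r$$

is saving, so some $z^s$ is saving. That vector is an exchange of order 1, contradicting stability. □

Let $1\le h\le L$. Call an exchange of order $h$ *short* if its support has at most $\lceil L/h\rceil+1$ items. A plan is *$h$-clean on* $S\subseteq N$ if none of its short exchanges of order $h$ has its support inside $S$. In particular, a stable plan is 1-clean on $N$.

**Proposition 3.** *For each stable plan $\sigma$ and each $1\le h\le L$, there is a set $Z(\sigma)$ of at most $3K^22^hL^4$ items such that $\sigma$ is $h$-clean on $N\setminus Z(\sigma)$.*

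*Proof.* For each pair $a<b$, take a maximal family of short $(a,b)$-exchanges of order $h$ with disjoint supports. Let $Z(\sigma)$ be the union of all these supports. By maximality it meets the support of every short exchange of order $h$. By Proposition 2 its size is at most

$$\frac{K^2}{2}\cdot2^{h+1}h^2L^2\cdot\frac{3L}{h}\le3K^22^hL^4.\qquad\square$$

### 4.3. Stable plans close to a given plan

The *distance* between two plans is the number of items on which they differ. For a plan $\tau$, let the *ball* $\mathcal B(\tau,\ell)$ be the set of stable plans at distance at most $\ell$ from $\tau$.

**Proposition 4.** *Let $a\ne b$ be dates and let $k,\ell\ge0$ be integers. There are at most $Q\binom{\ell}{k}$ sets $T$ of $k$ items such that $\tau$ equals $a$ on $T$ and some plan of $\mathcal B(\tau,\ell)$ equals $b$ on $T$.*

*Proof.* There is no such set if $k>\ell$, so let $k\le\ell$. Group the sets by the value of $\sum_{i\in T}(p_{i,a}-p_{i,b})$. By (1) there are at most $Q$ groups.

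Let $\eta$ be the sign of $a-b$, and write $\mathbf 1_T$ for the indicator vector of $T$. List one group as $T_1,\dots,T_r$ so that $\eta(\mathbf 1_{T_u}-\mathbf 1_{T_v})$ is saving whenever $u<v$. For each $v$ choose $\sigma_v\in\mathcal B(\tau,\ell)$ equal to $b$ on $T_v$, and put

$$Y_v=\{i\notin T_v:\sigma_v(i)\ne\tau(i)\}.$$

Then $T_v\cap Y_v=\emptyset$ and $|Y_v|\le\ell-k$.

Suppose that $u<v$ and $T_u\cap Y_v=\emptyset$. Then $\sigma_v$ equals $a$ on $T_u\setminus T_v$ and $b$ on $T_v\setminus T_u$. So $\eta(\mathbf 1_{T_u}-\mathbf 1_{T_v})$ is an exchange of order 1 for $\sigma_v$ between these two dates, which is impossible. The skew two-families theorem now gives $r\le\binom{\ell}{k}$. □

The next bound is the key to the count, because its last exponent decreases as $h$ grows.

**Proposition 5.** *Let $\ell\ge1$, $1\le h\le L$ and $S\subseteq N$. If all plans of a family $\mathcal F\subseteq\mathcal B(\tau,\ell)$ are $h$-clean on $S$, then the number of their distinct restrictions to $S$ is at most*

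$$Q^{K^2}\,(K^3\ell)^{K^2L/h}.$$

*Proof.* We may assume that $\ell$ is an integer. A *test* is a set $T\subseteq S$, possibly empty, with a pair of distinct dates attached to each of its items. It is *shattered* by $\mathcal F$ if each of the $2^{|T|}$ ways of choosing one date from every pair is realized by a plan of $\mathcal F$.

*Step 1: there are at least as many shattered tests as restrictions.* We prove this for every family of plans by induction on $|S|$, the case $S=\emptyset$ being clear. Fix $i\in S$ and split the family into subfamilies according to the date of $i$. Suppose that a test inside $S\setminus\{i\}$ is shattered by exactly $r\ge1$ subfamilies. The whole family then shatters this test, as well as $\binom r2$ extensions of it by the item $i$. Since $1+\binom r2\ge r$, summing the induction hypothesis over the subfamilies proves the claim.

*Step 2: shattered tests are small.* Suppose that a shattered test attaches the same pair $a<b$ to $d=\lceil L/h\rceil+1$ items. There are $2^{hd}\ge2^hQ$ vectors $x$ supported on these items with entries in $\{0,\dots,2^h-1\}$. By (1), $g^{ab}\cdot x$ takes fewer than $2^hQ$ values on them, so two of them have the same value. Their difference, taken in the right order, is saving and satisfies conditions 2 and 3. By shattering, it satisfies condition 1 for some plan of $\mathcal F$. That plan is not $h$-clean on $S$, a contradiction.

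Hence a shattered test has at most $\binom K2\lceil L/h\rceil\le D$ items, where $D=\lfloor K^2L/h\rfloor$.

*Step 3: there are few shattered tests.* In each shattered test, mark for every item $i$ one of its two dates that differs from $\tau(i)$. For each of the $\kappa=K(K-1)$ ordered pairs $a\ne b$, let $T_{ab}$ consist of the items of the test with $\tau(i)=a$ and marked date $b$. By shattering, $T_{ab}$ is one of the sets counted in Proposition 4. Vandermonde's identity bounds the number of possible collections $(T_{ab})$ by

$$Q^\kappa\sum_{k\le D}\binom{\kappa\ell}{k}\le Q^\kappa(\kappa\ell+1)^D\le Q^{K^2}(K^2\ell)^D .$$

There are at most $K^D$ choices for the unmarked dates, and these data determine the test. □

### 4.4. The number of efficient states

Put $\ell_0=(156K^4L^5)^4$ and $U=2^{12K^2L}$.

**Proposition 6.** *If $\ell_0\le\ell\le n$, every ball of radius $\ell$ is covered by fewer than $U$ balls of radius $\sqrt\ell$.*

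*Proof.* Take a maximal family in the ball whose pairwise distances exceed $\sqrt\ell$. The balls of radius $\sqrt\ell$ around its members form a cover. Suppose that it contains a subfamily $\mathcal F$ of exactly $U$ plans.

Let $h=\lfloor\frac14\log\ell\rfloor$. Since $2^{20}\le\ell\le Q$, we have $\frac15\log\ell\le h\le L$. Since also $K^3\le\ell$, the bound of Proposition 5 is at most

$$2^{K^2L}\cdot\ell^{\,2K^2L/h}\le2^{11K^2L}. \tag{2}$$

Form $S$ by taking each item independently with probability $t=1/(12K^2\ell^{1/4}L^4)$. Fix $\sigma\in\mathcal F$. By Proposition 3, $S$ meets $Z(\sigma)$ with probability at most $1/4$. Another given plan of $\mathcal F$ agrees with $\sigma$ on $S$ with probability at most

$$\exp(-t\sqrt\ell)\le\exp(-13K^2L)\le\frac1{4U}.$$

So with probability at least $1/2$, the plan $\sigma$ is $h$-clean on $S$ and shares its restriction with no other plan of $\mathcal F$. For some $S$, at least $U/2$ plans have both properties. This contradicts (2). □

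**Theorem 1.** *Every instance of MPR has at most $Q^{O(m^2\log(m\log Q))}$ efficient states. The implied constant is absolute.*

*Proof.* By Proposition 1 it suffices to count stable plans. They all lie in one ball of radius $n$. As long as the current radius is at least $\ell_0$, apply Proposition 6 to every current ball. Each round halves the logarithm of the radius, so there are at most $\log L$ rounds.

We end with at most $U^{\log L}$ balls of radius less than $\ell_0$. By Proposition 5 with $h=1$ and $S=N$, each contains at most $Q^{K^2}(K^3\ell_0)^{K^2L}$ plans. The logarithm of the total is at most

$$K^2L\,\big(12\log L+1+\log(K^3\ell_0)\big)=O\big(K^2L\log(KL)\big).\qquad\square$$

The factor $m^2$ in the exponent is necessary, although a state has only $m+1$ coordinates.

**Proposition 7.** *Let $m,r\ge1$ and $\nu=m(m+1)/2$. There is an instance with $r\nu$ items and profits at most $2m+1$ that has at least $(r+1)^\nu$ efficient states. For fixed $m$ this number is $\Omega(Q^\nu)$.*

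*Proof.* Take rationals $\lambda_1,\dots,\lambda_K$ with $\lambda_K=0$ and $1<\lambda_j-\lambda_{j+1}<2$. For each pair of dates $a<b$, create $r$ items of weight $1/(\lambda_a-\lambda_b)$. Their profit at date $j$ is $H+1$ for $j\le a$, $H$ for $a<j\le b$, and $0$ for $j>b$. Here $H=2m$ if $b\le m$, and $H=0$ if $b=K$.

For such an item $i$ we have $\lambda_bw_i\le H$, so $p_{i,j}-\lambda_jw_i$ attains its maximum at both $j=a$ and $j=b$. Consider the plans that send, for each pair, some number $z_{ab}\in\{0,\dots,r\}$ of these items to $a$ and the rest to $b$. All of them maximize

$$\sum_{i\in N}\big(p_{i,\sigma(i)}-\lambda_{\sigma(i)}w_i\big)=\pi(\sigma)-\sum_{j=1}^m(\lambda_j-\lambda_{j+1})W_j(\sigma),$$

so their states are efficient.

If two of these plans have different values of $z_{ab}$, the difference between their expenditures in period $a$ is a rational function of $\lambda$ with a pole along $\lambda_a=\lambda_b$. It is therefore not identically zero. Choose $\lambda$ outside the zero sets of these finitely many functions. The $(r+1)^\nu$ states are then distinct. Finally, scale the weights to integers. □

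### 4.5. Complexity of MPR with small profits

**Algorithm 1: dominance procedure**

1. Start with a list containing only the zero state.
2. For $i=1,\dots,n$, extend each listed state by each of the $K$ dates for item $i$. Delete repeated and dominated states, keeping one plan for each remaining state.
3. Return a most profitable feasible plan of the final list.

**Theorem 2.** *Algorithm 1 solves MPR in time $Q^{O(m^2\log(m\log Q))}$.*

*Proof.* Dominance between two states is preserved when both are extended in the same way. By induction, the list after item $i$ consists of the efficient states of the first $i$ items. Theorem 1 bounds its length, and each update takes time polynomial in that length and in $m$ and $n$. The state of an optimal plan is either efficient or dominated by an efficient state, which is then feasible and optimal. □

In particular, for fixed $m$ and profits written in unary, inputs of length $s$ are solved in time $s^{O(\log\log s)}$, with weights and budgets in binary. This case cannot be *NP*-hard unless every problem in *NP* can be solved in such time.

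## 5. Approximation methods for MPR

### 5.1. Two approximation schemes

Let $0<\varepsilon\le1/4$, and let OPT be the optimal profit. Write $p^*$ for the largest $p_{i,j}$ with $w_i\le B_j$. Replacing a single item shows that $p^*\le\mathrm{OPT}$. We assume that $p^*$ exists and is positive, since otherwise $\mathrm{OPT}=0$.

**Theorem 3.** *A feasible plan of profit at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time $(n/\varepsilon)^{O(m^2\log(m\log(n/\varepsilon)))}$. The profits may be any non-negative rationals.*

*Proof.* Set $p_{i,j}=0$ whenever $w_i>B_j$, which affects no feasible plan. As in [1], replace each profit $p$ by $\lfloor np/(\varepsilon p^*)\rfloor$. The new instance has $Q\le(n/\varepsilon)^2$, and we solve it by Theorem 2. In the original units, rounding loses at most $\varepsilon p^*/n$ per item. □

For a fixed horizon, the dependence on $n$ can be made almost linear.

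**Theorem 4.** *For every fixed $m$, a feasible plan of profit at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time*

$$O(n\log n)+(1/\varepsilon)^{O(\log\log(1/\varepsilon))},$$

*where the implied constants depend on $m$.*

*Proof.* Following [2], first replace $p_{i,j}$ by $\max_{t\ge j}p_{i,t}$. Postponing an item increases no load, so any feasible plan for the new profits gives one of equal value for the old. Compute $p^*$ for the new profits and cap all of them at $p^*$, which affects no feasible plan.

Next, set the profits below $\varepsilon p^*/n$ to zero and round the others down to the form $p^*(1+\varepsilon)^{-r}$ with $r$ an integer. The optimum keeps at least a fraction $(1-\varepsilon)/(1+\varepsilon)$ of its value, and profits remain non-increasing in time. Group the items with the same profit vector into a class. There are $O\big((\varepsilon^{-1}\log(n/\varepsilon))^m\big)$ classes.

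Sort each class by non-decreasing weight. Giving the lighter of two items of a class the earlier of their two dates preserves profit and increases no load. So in some optimal plan, the items of a class replaced by period $j$ form a prefix, of length $s_j$ say. If the class has profits $p_1\ge\dots\ge p_m\ge p_K=0$, it contributes

$$\sum_{j=1}^m(p_j-p_{j+1})\,s_j. \tag{3}$$

Cut each class into blocks at the positions $t_0=0$, $t_{r+1}=\lfloor(1+\varepsilon)t_r\rfloor+1$. Merge each block into one item by adding weights and profits. Rounding each $s_j$ down to a cut position only postpones items, and keeps at least a fraction $1/(1+\varepsilon)$ of (3). Hence Theorem 3, applied to the merged instance, gives a feasible plan of profit at least

$$\frac{(1-\varepsilon)^2}{(1+\varepsilon)^2}\,\mathrm{OPT}\ge(1-4\varepsilon)\,\mathrm{OPT}.$$

Let $y=\max\{1/\varepsilon,\log n\}$. The merged instance has $y^{O(1)}$ items and is built by sorting in time $O(n\log n)+y^{O(1)}$. Theorem 3 then takes time $y^{O(\log\log y)}$, which is $O(n)$ when $y=\log n$. Running the procedure with $\varepsilon/4$ completes the proof. □

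### 5.2. Replacement costs that vary over time

Time-dependent weights are proposed in [2] as a subject for further study. We consider a *price index* of positive integers $c_1,\dots,c_m$, under which item $i$ costs $c_jw_i$ in period $j$. The loads become

$$W_j(\sigma)=\sum_{i:\,\sigma(i)\le j}c_{\sigma(i)}w_i .$$

**Theorem 5.** *Fix a price index $c_1,\dots,c_m$.*

*(a) If $c_1\ge\dots\ge c_m$, Theorems 1–4 remain valid.*

*(b) Otherwise the problem is NP-hard even with profits in $\{0,1\}$. It then has no FPTAS unless $P=NP$. It has no scheme quasi-polynomial in the input length and $1/\varepsilon$ unless all of NP can be solved in quasi-polynomial time.*

*Proof.* (a) Advancing an item of weight $w$ from date $b$ to date $a$ changes $W_j$ by $\theta_jw$, where

$$\theta_j=\begin{cases}0&j<a,\\ c_a&a\le j<b,\\ c_a-c_b&j\ge b.\end{cases}$$

These coefficients are non-negative and do not depend on the item. So no load is increased by an exchange of order 1, by a postponement, or by the swap in the proof of Theorem 4. Proposition 1 follows as before, and Propositions 2–6 do not involve the loads. The four theorems follow, with the test $w_i\le B_j$ replaced by $c_jw_i\le B_j$.

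(b) Let $c_a<c_{a+1}$. Take an instance of Partition, given by positive integers $w_1,\dots,w_n$ of sum $2A$. Give each item profit 1 up to period $a+1$ and profit 0 afterwards. Set $B_j=0$ for $j<a$, $B_a=c_aA$, and $B_j=(c_a+c_{a+1})A$ for $j>a$.

A feasible plan of profit $n$ must replace items of some total weight $X$ in period $a$ and all the others in period $a+1$. Such a plan is feasible exactly when

$$c_aX\le c_aA\qquad\text{and}\qquad c_aX+c_{a+1}(2A-X)\le(c_a+c_{a+1})A.$$

The first inequality says $X\le A$, and the second says $X\ge A$. So profit $n$ is attainable if and only if the Partition instance has a solution. Since profits are integers, a scheme run with $\varepsilon<1/n$ decides this. □

## 6. Conclusion

For a fixed number of periods and polynomially bounded profits, separate budgets give an *NP*-hard problem, whereas budgets carried forward give one that is solvable in time $n^{O(\log\log n)}$. This yields an almost fully polynomial approximation scheme for MPR over a bounded horizon. Under a common price index, the scheme survives as long as prices never rise, and a single rise restores the hardness.

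For fixed $m$, the largest possible number of efficient states lies between $\Omega(Q^{m(m+1)/2})$ and $Q^{O(\log\log Q)}$. We do not know whether it is polynomial in $Q$, even for $m=2$. If it is, Algorithm 1 with rounded profits is an FPTAS.
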